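# Personalized PageRank on Sampled Graphs: Distribution-Free, Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) with teleportation parameter $\alpha$ runs a random walk on the data for about $1/\alpha$ steps. We ask when this walk behaves like its population counterpart. The data are $n$ independent points from an arbitrary distribution, joined by a symmetric kernel with values in $[0,1]$ and population degree at least $\delta>0$. We bound the error through one parameter $\rho\le 1/(\alpha\delta)$, which measures how much the walk can depend on a single point. Up to logarithms, the PPR mass of a fixed set is accurate to $\sqrt{\rho/n}$ for all seeds at once. Laplacian eigenvalues between $\alpha$ and $1/2$ have the same relative error. Both rates are minimax optimal up to logarithms. For neighborhood graphs in dimension at least three, with a measurable density bounded above and below on a union of balls of fixed radius, polylogarithmic degree suffices for walks that travel a macroscopic distance.

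## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $\mathbb P$ on a space $\mathcal X$, and that a local spectral algorithm is run on a similarity graph built from them. To learn what the output says about $\mathbb P$, one has to compare the random walk on the sample with the random walk on the population.

The paper *Local Spectral Clustering of Density Upper Level Sets* (Anonymous; later version Green et al., 2019), which we call LSC, studies PPR in this setting. Its Lemma 1 makes such a comparison for the conductance function. That lemma is asymptotic and assumes a convex cluster and a fixed neighborhood radius.

The difficulty is the length of the walk. Each step on the sample is wrong by about $(\text{degree})^{-1/2}$, and adding these errors over $1/\alpha$ steps requires degrees much larger than $\alpha^{-2}$. Yet clustering is concerned with small $\alpha$ and small eigenvalues. We show that for symmetric kernels the errors largely cancel, with no smoothness or geometric assumption.

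### 1.1. Sample and Population Laplacians

Let $W:\mathcal X^2\to[0,1]$ be symmetric and measurable. The sample graph has weights $W_{ij}=W(X_i,X_j)$ for $i\ne j$, no loops, and degrees $d_i=\sum_{j\ne i}W_{ij}$. Its transition matrix is $\hat K$, and $\hat L=I-\hat K$. The population versions are
$$D(x)=\int W(x,y)\,d\mathbb P(y),\qquad Ku(x)=\frac1{D(x)}\int W(x,y)u(y)\,d\mathbb P(y),\qquad L=I-K .$$
We assume throughout that $D\ge\delta>0$. Put $d\pi=D\,d\mathbb P$, write $\|\cdot\|$ for the norm of $L^2(\pi)$, and let
$$\mathcal E(u)=\langle u,Lu\rangle=\tfrac12\iint W(x,y)(u(x)-u(y))^2\,d\mathbb P(x)\,d\mathbb P(y).$$

Let $\lambda_1\le\lambda_2\le\cdots$ and $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $L$ and $\hat L$, **truncated at $1/2$**. That is, we list the eigenvalues below $1/2$ and set all later terms equal to $1/2$.

### 1.2. PPR on the Sample and on the Population

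Fix $\alpha\in(0,1/2]$ and put $\gamma=\alpha/(1-\alpha)\in[\alpha,2\alpha]$. The PPR vector of a seed $v$ solves $\hat p_v=\alpha e_v+(1-\alpha)\hat p_v\hat K$. Its population version is the probability measure $p_x=\alpha\sum_{t\ge0}(1-\alpha)^tK^t(x,\cdot)$. The means of a bounded function $\varphi$ under these measures are
$$\hat p_v(\varphi)=\big[\gamma(\hat L+\gamma)^{-1}\varphi\big](v),\qquad p_x(\varphi)=\big[\gamma(L+\gamma)^{-1}\varphi\big](x).\tag{1}$$

Sweep cuts are the upper level sets of the degree-normalized vector $\hat h_v(i)=n^2\hat p_v(i)/d_i$. Its population version is
$$h_x(y)=\alpha\sum_{t\ge1}(1-\alpha)^tk_t(x,y),\qquad k_1(x,y)=\frac{W(x,y)}{D(x)D(y)},\quad k_{t+1}(x,\cdot)=Kk_t(x,\cdot).$$
Thus $p_x$ consists of an atom of mass $\alpha$ at $x$ and the measure $h_x\,d\pi$. Moreover,
$$h_x(y)=h_y(x),\qquad (L+\gamma)h_x=\alpha k_1(x,\cdot).\tag{2}$$

### 1.3. Summary of Results

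1. In Section 2 we define $\rho$ and prove relative error bounds for all truncated eigenvalues (Theorem 1). It follows that $|\hat\lambda_j^{1/2}-\lambda_j^{1/2}|$ is at most of order $\sqrt{\log n/(n\delta)}$, uniformly in $j$ (Corollary 1).

2. Section 3 contains the main result. For a fixed $\varphi$ with values in $[0,1]$, the error of $\hat p_v(\varphi)$ is at most of order $\sqrt{\rho\log^3n/n}$, uniformly in the seed (Theorem 2). Degrees much larger than $\alpha^{-1}\log^3n$ therefore always suffice.

3. When few population eigenvalues lie below the scale $\alpha\log n$, the whole PPR vector and its sweep cuts are accurate (Theorem 3).

4. No estimator improves on Theorems 1 and 2 in the worst case, apart from logarithms (Theorem 4).

5. In Section 4 we treat $r$-neighborhood graphs in $\mathbb R^d$, $d\ge3$, with a density bounded above and below on a union of balls of fixed radius. For any $\alpha\ge r^d$, Theorem 2 then needs only $nr^d\gg\log^3n$.

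### 1.4. Related Work

For general kernels, the classical bounds on sample spectra are additive (Koltchinskii & Giné, 2000; von Luxburg et al., 2008; Rosasco et al., 2010). They say little about eigenvalues smaller than the one-step error. Liu et al. (2022) and Assadi et al. (2022) study expansion under vertex sampling.

The closest distribution-free result we know is that of Chen et al. (2022). They sample vertices from an $M$-vertex graph with gap $\lambda_2$ and retain the gap up to a factor $M^{o(1)}$, once the sampled degree exceeds $M^{o(1)}/\lambda_2$. Their proof also isolates the small eigenvalues. For vertices drawn independently, Corollary 1 gives a factor $1\pm\epsilon$ at degree of order $\log n/(\epsilon^2\lambda_2)$, with no dependence on $M$.

More is known on Euclidean domains and manifolds. García Trillos et al. (2020) obtain spectral convergence near the connectivity scale by optimal transport. Armstrong & Venkatraman (2023) obtain optimal rates for homogeneous Poisson points by homogenization. Wahl (2024) uses heat kernels and relative perturbation bounds. For PageRank and for point sources, see Yuan et al. (2022) and Bungert et al. (2024), whose estimates assume regular densities and degrees growing as a power of $1/r$. These works compare the graph with a differential operator. We compare it with the population walk for the same kernel, which exists without any regularity.

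Green et al. (2021) bound the clustering error of PPR by population functionals. The regime $r\to0$ is raised as a question in Remark 2 of Green et al. (2019).

Our parameter $\rho$ is analogous to effective resistance in edge sampling (Spielman & Srivastava, 2011) and to maximal ridge leverage (Bach, 2013). The proofs borrow the symmetrization argument of Rudelson (1999), Caccioppoli's inequality, and the entropy method of Nash (1958); see also Benjamini et al. (2015).

## 2. Relative Error Bounds for the Spectrum

### 2.1. Conditions on the Kernel

Write $\mathcal E_\gamma(u)=\mathcal E(u)+\gamma\|u\|^2$. Let $\rho$ be any number with the following two properties.

**(A1)** *Minimum degree:* $D(x)\ge1/\rho$ for all $x$.

**(A2)** *No influential point:* for all $x$ and all $u\in L^2(\pi)$,
$$\int W(x,y)u(y)^2\,d\mathbb P(y)\le\rho\,\mathcal E_\gamma(u).$$

Taking $u=1$ and integrating in $x$ shows that $\rho\ge1/\gamma\ge1$.

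**Proposition 1.** *Conditions (A1) and (A2) hold with $\rho=1/(\gamma\delta)$. They also hold with*
$$\rho=\max\Big\{\frac1\delta,\ \sup_{x,y}\frac{D(y)h_x(y)}\alpha\Big\}.$$

*Remark 1.* The function $Dh_x/\alpha$ is the density, with respect to $\mathbb P$, of the expected number of visits the walk makes after time zero and before teleporting. So $n\gg\rho$ holds when degrees are large and every set of mass $1/n$ receives few visits. All proofs are in the appendix.

From now on $C$ and $c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. In Theorems 1–3 we assume (A1) and (A2), take $n\ge2$ and $q\ge\log n$, and require
$$\varepsilon:=\sqrt{\rho q/n}\le c_0\tag{3}$$
for a small universal constant $c_0$.

### 2.2. Bounds on the Eigenvalues

**Theorem 1.** *With probability at least $1-e^{-q}$, the truncated eigenvalues satisfy*
$$|\hat\lambda_j-\lambda_j|\le C\varepsilon\,(\lambda_j+\alpha)\qquad\text{for all }j.$$

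**Corollary 1.** *Assume only that $W$ is symmetric with values in $[0,1]$ and that $D\ge\delta$. For $n\ge2$ and $q\ge\log n$, with probability at least $1-e^{-q}$,*
$$\sup_j\big|\hat\lambda_j^{1/2}-\lambda_j^{1/2}\big|\le C\sqrt{q/(n\delta)} .$$

*Remark 2.* Apply Corollary 1 to $\mathbb P$ conditioned on a cluster, with $n$ the number of points in it. If $n\delta\ge C\log n/\lambda_2$, then $\hat\lambda_2\ge\lambda_2/2$ with high probability. The lazy walk on the cluster then has relative pointwise mixing time $O(\log n/\lambda_2)$. This transfers the internal connectivity criterion of LSC, in its lazy form, from population to sample for clusters of any shape.

## 3. Consistent Estimation of PPR

### 3.1. A Bound for Every Seed

**Theorem 2.** *Fix a measurable $\varphi:\mathcal X\to[0,1]$. With probability at least $1-e^{-q}$,*
$$\max_{1\le v\le n}\big|\hat p_v(\varphi)-p_{X_v}(\varphi)\big|\le C\varepsilon\log n .$$

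*Remark 3.* The error equals $\gamma^{-1}\hat p_v(\xi)$ up to sign, where $\xi$ is the one-step sampling error. The maximum principle bounds this by $\|\xi\|_\infty/\gamma$. We instead show that multiplication by $\xi$ is small as a quadratic form, relative to the sample energy. We then evaluate the form at $\hat h_v^{1/2}$, whose energy is at most $\gamma\log n$ for every seed. The factors of $\gamma$ cancel.

Reversibility turns Theorem 2 into an entrywise bound. It gives the exact separation that LSC uses to define consistency.

**Corollary 2.** *Fix measurable sets $S,\mathcal C,\mathcal C'$, and suppose that*
$$\inf_{x\in\mathcal C}p_x(S)-\sup_{x\in\mathcal C'}p_x(S)>2C\varepsilon\log n,$$
*with $C$ as in Theorem 2. Seed PPR at the sample points in $S$, in proportion to their degrees. With probability at least $1-e^{-q}$, some sweep cut contains every sample point in $\mathcal C$ and none in $\mathcal C'$.*

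### 3.2. Sweep Cuts from a Single Seed

**Theorem 3.** *Let $N\ge1$ be an integer with $\varepsilon\sqrt N\le c$. With probability at least $1-e^{-q}$,*
$$\mathrm{Err}:=\max_v\ \frac1{n^2}\sum_id_i\big|\hat h_v(i)-h_{X_v}(X_i)\big|\le C\varepsilon\sqrt N\log n+C\sqrt{\frac{\alpha\log n}{\lambda_{N+1}}} .$$

*Remark 4.* Here $n^{-2}\sum_id_i\hat h_v(i)=1$, so $\mathrm{Err}$ is a relative $\ell_1$ error. One may think of $N$ as the number of clusters and $\lambda_{N+1}$ as their internal connectivity.

A sweep cut at level $\tau$ has target volume $n^2/\tau$. Consider the points that the sample and population sweep cuts classify differently, excluding those with $|h_{X_v}-\tau|\le\theta\tau$. By Markov's inequality, their total degree is at most a fraction $\mathrm{Err}/\theta$ of the target volume.

### 3.3. A Minimax Lower Bound

**Theorem 4.** *Let $\alpha\in(0,1/2]$, $\rho\ge4/\alpha$ and $n\ge1$, and put $t=\frac12\min\{1,\sqrt{\rho/n}\}$. There are a neighborhood kernel on a subset of $\mathbb R$, a point $x$, a function $\varphi$ with values in $[0,1]$, and two distributions satisfying (A1) and (A2), with the following property. Any estimator of $p_x(\varphi)$ from $n$ samples errs by at least $ct$ with probability at least $1/4$ under one of the distributions. The same holds for estimators of $\lambda_3$, with error $ct(\lambda_3+\alpha)$.*

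## 4. Neighborhood Graphs with Rough Densities

Let $\mathcal X\subset\mathbb R^d$ be a measurable union of closed balls of radius $\sigma$, such as the $\sigma$-expansion of a closed set. Let $\mathbb P$ have a measurable density $f$ with $0<f_{\min}\le f\le f_{\max}$ on $\mathcal X$. Take $W(x,y)=\mathbf 1\{|x-y|\le r\}$ with $r\le\sigma$. In this section $C_1$ depends only on $d,\sigma,f_{\min},f_{\max}$.

**Proposition 2.** *Let $d\ge3$. Then (A1) and (A2) hold with $\rho=C_1(r^{-d}+\alpha^{-1})$. For each $\ell\in[r,\sigma]$ there is an $N\le C_1\ell^{-d}$ with $\lambda_{N+1}\ge r^2/(C_1\ell^2)$.*

**Corollary 3.** *Fix such a distribution with $d\ge3$. Let $r\to0$ and $nr^d/\log n\to\infty$. For large $n$, each of (a) and (b) holds with probability at least $1-1/n$.*

*(a) For all $j$, $\ |\hat\lambda_j-\lambda_j|\le C_1\sqrt{\log n/(nr^d)}\,(\lambda_j+r^d)$.*

*(b) For given $\alpha\in[r^d,1/2]$ and $\varphi:\mathcal X\to[0,1]$,*
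$$\max_v|\hat p_v(\varphi)-p_{X_v}(\varphi)|\le C_1\sqrt{\log^3n/(nr^d)}.$$

*(c) If moreover $r^d\le\alpha=O(r^2)$, $r^2\log n\to0$ and $nr^d/(\log n)^{3+d/2}\to\infty$, then $\mathrm{Err}\to0$ in probability.*

*Remark 5.* A walk travels a macroscopic distance when $\alpha\asymp r^2$. Summing one-step errors would then require $nr^{d+4}\gg\log n$, or $nr^{d+2}\gg\log n$ if the population solution is Lipschitz. Corollary 3 comes within logarithmic factors of the scale at which isolated vertices appear.

## 5. Discussion

For symmetric kernels, sample PPR follows population PPR as soon as no single point has much influence on the walk. Whether the population sweep cut is a density cluster is a separate, deterministic question about $\mathbb P$ and $W$. The answer can be negative for long, thin clusters (Green et al., 2019).

We do not claim that the logarithmic factors are optimal, or that Theorem 3 is sharp. The lower bound concerns the class defined by (A1) and (A2), and smooth models can admit faster rates. The proofs use both the symmetry of $W$ and the lower bound on the degree.

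## References

Anonymous. Local spectral clustering of density upper level sets. ICML submission.

Armstrong, S. and Venkatraman, R. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint, 2023.

Assadi, S., Kapralov, M., and Yu, H. On constructing spanners from random Gaussian projections. arXiv:2209.14775, 2022.

Bach, F. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

Buchholz, A. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.

Bungert, L., Calder, J., Mihailescu, M., Houssou, K., and Yuan, A. Convergence rates for Poisson learning to a Poisson equation with measure data. Preprint, 2024.

Chen, Y., Khanna, S., and Li, H. On weighted graph sparsification by linear sketching. arXiv:2209.07729, 2022.

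de la Peña, V. and Giné, E. *Decoupling: From Dependence to Independence*. Springer, 1999.

García Trillos, N., Gerlach, M., Hein, M., and Slepčev, D. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714, 2019.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 2021.

Koltchinskii, V. and Giné, E. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.

Liu, S., Mohanty, S., Schramm, T., and Yang, E. Local and global expansion in random geometric graphs. arXiv:2210.00158, 2022.

Nash, J. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.

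Rosasco, L., Belkin, M., and De Vito, E. On learning with integral operators. *JMLR*, 2010.

Rudelson, M. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.

Wahl, M. A kernel-based analysis of Laplacian eigenmaps. Preprint, 2024.

Yuan, A., Calder, J., and Osting, B. A continuum limit for the PageRank algorithm. *European J. Appl. Math.*, 2022.

## Appendix A. Concentration Tools

Write $[Z]_q=(\mathbb E\|Z\|^q)^{1/q}$, using the operator norm. Call an event *likely* if it fails with probability at most $Ce^{-2q}$. By Markov's inequality, $\|Z\|\le e^2[Z]_q$ is likely. Condition (3) forces $n$ and $q$ to be large, so a bounded number of likely events hold together with probability at least $1-e^{-q}$. Since $q\ge\log n$, we also have $[\max_{i\le n}\|Z_i\|]_q\le e\max_i[Z_i]_q$.

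We use two published inequalities.

*Decoupling* (de la Peña & Giné, 1999, Theorem 3.1.1). If $X'$ is an independent copy of the sample and the $F_{ij}$ are bounded matrix-valued functions, then
$$\Big[\sum_{i\ne j}F_{ij}(X_i,X_j)\Big]_q\lesssim\Big[\sum_{i\ne j}F_{ij}(X_i,X_j')\Big]_q.$$

*Noncommutative Khintchine* (Buchholz, 2001), after symmetrization. For independent operators $Z_1,\dots,Z_n$ between Hilbert spaces, each of rank at most $2n$,
$$\Big[\sum(Z_i-\mathbb EZ_i)\Big]_q\lesssim\sqrt q\,\Big[\big\|\textstyle\sum Z_i^*Z_i\big\|^{1/2}+\big\|\sum Z_iZ_i^*\big\|^{1/2}\Big]_q.\tag{4}$$
The inequality is usually stated for Schatten $q$-norms. These are equivalent to the operator norm at rank at most $2n^2$, because $q\ge\log n$.

Suppose the $Z_i$ are also positive semidefinite, and put $m=\|\sum\mathbb EZ_i\|$ and $b=[\max_i\|Z_i\|]_q$. Since $\|\sum Z_i^2\|\le\max_i\|Z_i\|\,\|\sum Z_i\|$, the left side $\Delta$ of (4) satisfies $\Delta\lesssim\sqrt{qb(m+\Delta)}$. Hence
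$$\Big[\sum(Z_i-\mathbb EZ_i)\Big]_q\lesssim\sqrt{qbm}+qb.\tag{5}$$
When we apply (5) conditionally, we remove the conditioning by Cauchy–Schwarz.

Put $D_i=D(X_i)$. By (A1), $W(x,y)\le\rho\min\{D(x),D(y)\}$. For a fixed $u:\mathcal X\to[0,1]$, the scalar case of (5), conditionally on $X_i$, gives
$$\Big[\max_i\Big|\frac1{nD_i}\sum_{j\ne i}W_{ij}u(X_j)-Ku(X_i)\Big|\Big]_q\lesssim\varepsilon.\tag{6}$$
The same holds with $X_j'$ in place of $X_j$. In particular it is likely that $d_i=(1+O(\varepsilon))nD_i\ge1$ for all $i$. We include this event in all likely events below.

For functions $F,G$ on $\mathcal X^2$, define
$$\langle F,G\rangle=\iint WFG\,d\mathbb P\,d\mathbb P,\qquad\langle F,G\rangle_n=\frac1{n^2}\sum_{i\ne j}W_{ij}(FG)(X_i,X_j),$$
and the row averages
$$\bar F(x)=\frac1{D(x)}\int W(x,y)F(x,y)\,d\mathbb P(y),\qquad\hat F(i)=\frac1{d_i}\sum_{j\ne i}W_{ij}F(X_i,X_j).$$
A function of one variable is regarded as a function of the first coordinate. Thus $\|g\|_n^2=n^{-2}\sum_id_ig_i^2$. Put $\hat{\mathcal E}(g)=\langle g,\hat Lg\rangle_n$ and $\hat{\mathcal E}_\gamma(g)=\hat{\mathcal E}(g)+\gamma\|g\|_n^2$. Two arguments denote the associated bilinear forms.

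Let $F_\theta$ depend linearly on a vector $\theta$ in a Euclidean space of dimension at most $n$. Call the family *admissible* if, for all $|\theta|=1$ and all $x,y$,
$$\|F_\theta\|^2\lesssim1,\qquad\int W(x,y')\big(F_\theta(x,y')^2+F_\theta(y',x)^2\big)d\mathbb P(y')\lesssim\rho,\qquad W(x,y)F_\theta(x,y)^2\lesssim\rho^2 .$$

**Lemma 1.** *For admissible families $F$ and $G$, it is likely that for all unit vectors $\theta,\theta'$,*
$$|\langle F_\theta,G_{\theta'}\rangle_n-\langle F_\theta,G_{\theta'}\rangle|\lesssim\varepsilon\qquad\text{and}\qquad\|\hat F_\theta-\bar F_\theta\|_n\lesssim\varepsilon .$$

*Proof.* For the first claim, pass to the family $F_\theta+G_{\theta'}$, of dimension at most $2n$, and polarize. It then suffices to treat squared norms. Write $F_\theta=\zeta^\top\theta$, and put
$$M=W\zeta\zeta^\top,\qquad V_j=\frac1n\sum_{i\ne j}M(X_i,X_j'),\qquad S'=\frac1n\sum_jV_j .$$
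By (5) conditionally on $X_j'$, we have $[V_j]_q\lesssim\rho+q\rho^2/n\lesssim\rho$.

The matrix $M_1(x)=\int M(x,y)\,d\mathbb P(y)$ has norm $\lesssim\rho$, and its mean has norm $\lesssim1$. So (5) gives
$$\Big[\frac1n\sum_iM_1(X_i)-\mathbb EM_1\Big]_q\lesssim\varepsilon.$$
Given $X$, the $V_j$ are independent and $\mathbb E(S'\mid X)=\frac{n-1}{n^2}\sum_iM_1(X_i)$. A third use of (5) gives $[S'-\mathbb E(S'\mid X)]_q\lesssim\varepsilon$. Therefore $[S'-\mathbb ES']_q\lesssim\varepsilon$ and $[S']_q\lesssim1$. Decoupling, applied to $M-\mathbb EM_1$, proves the first claim.

For the second claim, Jensen's inequality gives $\|\bar F_\theta\|\lesssim1$ and $D\bar F_\theta^2\lesssim\rho$. Together with (A1), these show that $\bar F$ is admissible. Subtracting it, we may assume $\bar F=0$. Then $\|\hat F_\theta\|_n\le2|T\theta|$, where
$$T=n^{-3/2}\sum_{i\ne j}D_i^{-1/2}W_{ij}\,e_i\,\zeta(X_i,X_j)^\top.$$
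Decouple $T$, and let $T_j$ collect the terms containing $X_j'$. Given $X$, the $T_j$ are independent and centered. By (A1), $\sum_jT_j^\top T_j\preceq(\rho/n)S'$. For a unit vector $a\in\mathbb R^n$, Cauchy–Schwarz gives
$$\sum_j|T_j^\top a|^2\le\frac1{n^2}\sum_j\|V_j\|\sum_{i\ne j}a_i^2\frac{W(X_i,X_j')}{D_i}\le\frac{\max_j\|V_j\|}n\,\max_i\sum_{j\ne i}\frac{W(X_i,X_j')}{nD_i}.$$
Now (4) and (6) yield $[T]_q\lesssim\sqrt{q\rho/n}$. ∎

## Appendix B. Low and High Frequencies

The operator $K$ is unitarily equivalent to the operator on $L^2(\mathbb P)$ with kernel $\tilde W(x,y)=W(x,y)/\sqrt{D(x)D(y)}$. By (A1),
$$0\le\tilde W\le\rho,\qquad\int\tilde W(x,y)^2\,d\mathbb P(y)\le\rho.$$
So $K$ is Hilbert–Schmidt.

Let $\eta\le1/2$ be a universal constant, chosen in Lemma 2, and take $c_0\le\eta$. Let $H$ be the span of the orthonormal eigenfunctions $\phi_a$ of $K$ whose eigenvalues satisfy $|\kappa_a|\ge\eta$. We define them at every point by $\phi_a=K\phi_a/\kappa_a$. Then $\dim H\le\rho/\eta^2\le n$.

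**Lemma 2.** *For small enough $\eta$, it is likely that $\hat{\mathcal E}(z)\ge\frac34\|z\|_n^2$ for every $z\in\mathbb R^n$ orthogonal to $H$ in $\langle\cdot,\cdot\rangle_n$.*

*Proof.* The constants in this proof do not depend on $\eta$. Put $\chi_a=\sqrt D\,\phi_a$ and
$$R(x,y)=\tilde W(x,y)-\sum_a\kappa_a\chi_a(x)\chi_a(y).$$
The subtracted sum is an orthogonal projection of $\tilde W(x,\cdot)$. Hence
$$\sum_a|\kappa_a|\chi_a(x)^2\le\rho/\eta,\qquad|R|\le2\rho/\eta,\qquad\int R(x,y)^2\,d\mathbb P(y)\le\rho .$$
The operator with kernel $R$ has norm at most $\eta$.

Let $B$ have entries $R(X_i,X_j)/n$ off the diagonal and zeros on it. Let $B'$ have entries $R(X_i,X_j')/n$ for all $i,j$, and columns $b_j$. Decoupling gives $[B]_q\lesssim[B']_q+\rho/(\eta n)$. By (5) conditionally on $X_j'$,
$$\big[|b_j|^2\big]_q\lesssim\rho/n+q\rho^2/(\eta n)^2\lesssim\rho/n.$$
The matrix $\sum_j\mathbb E(b_jb_j^\top\mid X)$ is the Gram matrix of the vectors $R(X_i,\cdot)/\sqrt n$. Its norm equals that of $n^{-1}\sum_iR(X_i,\cdot)\otimes R(X_i,\cdot)$, whose $[\cdot]_q$ norm is $\lesssim\eta^2+\varepsilon^2$ by (5). Applying (5) to $B'B'^\top=\sum_jb_jb_j^\top$ given $X$, we get $[B']_q\lesssim\eta$. So $\|B\|\lesssim\eta$ is likely.

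Given $z$, put $z_i'=z_id_i/(nD_i)$ and $y_i=z_i'\sqrt{D_i/n}$. Then $\|z-z'\|_n\lesssim\varepsilon\|z\|_n$ and $|y|^2\le2\|z\|_n^2$. Orthogonality gives $\sum_iy_i\chi_a(X_i)=0$ for every $a$. Consequently
$$\langle z',\hat Kz'\rangle_n=y^\top By-\frac1n\sum_iy_i^2\sum_a\kappa_a\chi_a(X_i)^2\le C\eta\|z\|_n^2 .$$
Since $\hat K$ is a contraction, $\langle z,\hat Kz\rangle_n\le C\eta\|z\|_n^2$ as well. Choose $\eta$ so that $C\eta\le1/4$. ∎

From now on $\eta$ is fixed. Every $w\in H$ equals $Kw'$ for some $w'\in H$ with $\|w'\|\lesssim\|w\|$ and $\mathcal E_\gamma(w')\lesssim\mathcal E_\gamma(w)$. By Jensen's inequality, $D(x)w(x)^2\le\int W(x,y)w'(y)^2\,d\mathbb P(y)$. So (A1) and (A2) give
$$D(x)w(x)^2+\int W(x,y)w(y)^2\,d\mathbb P(y)\lesssim\rho\min\{\|w\|^2,\mathcal E_\gamma(w)\}.\tag{7}$$
With (A1), this has two consequences.

* The family $F_w(x,y)=w(x)$ is admissible on $(H,\|\cdot\|)$.
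* Any linear family satisfying
$$|F_w(x,y)|\le|w(x)|+|w(y)|\quad\text{and}\quad\|F_w\|^2\lesssim\mathcal E_\gamma(w)\tag{8}$$
is admissible on $(H,\mathcal E_\gamma^{1/2})$.

**Lemma 3.** *The following is likely. For all $w\in H$,*
$$\|w\|_n^2=(1+O(\varepsilon))\|w\|^2,\qquad\hat{\mathcal E}_\gamma(w)=(1+O(\varepsilon))\,\mathcal E_\gamma(w).\tag{9}$$
*Every $g\in\mathbb R^n$ has a unique decomposition $g=w+z$ with $w\in H$ and $z$ orthogonal to $H$ in $\langle\cdot,\cdot\rangle_n$, and*
$$\hat{\mathcal E}_\gamma(g)\ge(1-C\varepsilon)\,\mathcal E_\gamma(w)+(\tfrac12+\gamma)\|z\|_n^2.\tag{10}$$

*Proof.* Apply Lemma 1 to the families $w(x)$ and $w(x)-w(y)$. Its first claim gives (9). In particular, restriction to the sample is injective on $H$, so the decomposition is unique.

The second claim gives $\|\hat Lw-Lw\|_n\lesssim\varepsilon\,\mathcal E_\gamma(w)^{1/2}$. Since $Lw\in H$,
$$|\hat{\mathcal E}_\gamma(w,z)|=|\langle\hat Lw-Lw,z\rangle_n|\lesssim\varepsilon\big(\mathcal E_\gamma(w)+\|z\|_n^2\big).$$
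Expand $\hat{\mathcal E}_\gamma(w+z)$ and use (9) and Lemma 2. ∎

## Appendix C. Proofs for Section 2

**Proof of Proposition 1.** The first claim follows from $\int W(x,\cdot)u^2\,d\mathbb P\le\|u\|^2/\delta$ and $\gamma\le1$.

For the second, fix $x$ and put $\psi=D(x)h_x/\alpha$. By (2), $0\le\psi\le\rho$ and $(L+\gamma)\psi=W(x,\cdot)/D$. For positive $a,b$ and real $s,t$ we have $(a-b)(s^2/a-t^2/b)\le(s-t)^2$. Hence, for every $\tau>0$,
$$\int W(x,\cdot)\frac{u^2}{\psi+\tau}\,d\mathbb P=\mathcal E_\gamma\Big(\psi,\frac{u^2}{\psi+\tau}\Big)\le\mathcal E_\gamma(u).$$
Use $\psi\le\rho$ and let $\tau\to0$. ∎

**Proof of Theorem 1.** If $\lambda_j<1/2$, the first $j$ eigenfunctions of $L$ lie in $H$. Then (9) and the min–max principle give
$$\hat\lambda_j+\gamma\le(1+C\varepsilon)(\lambda_j+\gamma).$$
If $\lambda_j=1/2$, this holds by truncation.

For the reverse bound, use (10) and $\|g\|_n^2\le(1+C\varepsilon)\|w\|^2+\|z\|_n^2$. The Rayleigh quotient of $\hat L+\gamma$ at $g$ is therefore at least $1-C\varepsilon$ times that of $(L|_H\oplus\frac12I)+\gamma$ at $(w,z)$. The $j$th eigenvalue of the latter operator is at least $\lambda_j+\gamma$. So $\hat\lambda_j+\gamma\ge(1-C\varepsilon)(\lambda_j+\gamma)$, and truncation preserves this. ∎

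**Proof of Corollary 1.** Put $b=q/(n\delta)$ and $\gamma_0=2b/c_0^2$. The claim is trivial if $\gamma_0>1$. Otherwise, apply Theorem 1 to each dyadic $\gamma\in[\gamma_0,1]$, with $\rho=1/(\gamma\delta)$ and $2q$ in place of $q$. There are at most $n\le e^q$ such values.

Given $j$, use the smallest dyadic $\gamma\ge\max\{\lambda_j,\gamma_0\}$. This gives $|\hat\lambda_j-\lambda_j|\lesssim\sqrt{b\gamma}$. If $\lambda_j\ge\gamma_0$, divide by $\lambda_j^{1/2}$. Otherwise both eigenvalues are $O(b)$. ∎

## Appendix D. Proofs for Section 3

**Lemma 4.** *If all degrees are at least one and $n\ge8$, then $s_v=\hat h_v^{1/2}$ satisfies $\|s_v\|_n=1$ and $\hat{\mathcal E}_\gamma(s_v)\le\gamma\log n$ for every $v$.*

*Proof.* Write $h=\hat h_v$, so that $\langle h,g\rangle_n=\hat p_v(g)$. In particular $\|s_v\|_n=1$. By (1),
$$\hat{\mathcal E}(h,g)=\gamma\big(g_v-\hat p_v(g)\big).$$
The function $h$ is positive on the connected component of $v$ and zero elsewhere. Take $g=\log h$ on that component. Then $g_v\le2\log n$. By Jensen's inequality,
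$$-\hat p_v(g)\le\log\hat p_v(1/h)\le\log\Big(n^{-2}\sum_id_i\Big)\le0.$$
Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, we get $4\hat{\mathcal E}(s_v)\le2\gamma\log n$. Adding $\gamma\|s_v\|_n^2=\gamma$ completes the proof. ∎

The next lemma is the central estimate.

**Lemma 5.** *Fix $u:\mathcal X\to[0,1]$ with $|Lu|\le\gamma$ everywhere, and put $\xi=\hat Lu-Lu\in\mathbb R^n$. It is likely that*
$$|\langle\xi,g^2\rangle_n|\lesssim\varepsilon\,\hat{\mathcal E}_\gamma(g)\qquad\text{for all }g\in\mathbb R^n.$$

*Proof.* For $w\in H$ define
$$F_w(x,y)=(u(x)-u(y))\,w(x),\qquad G_w(x,y)=w(x)-w(y).$$
The row average of $(u(x)-u(y))^2$ is $2uLu-L(u^2)$. Also $|u(x)^2-u(y)^2|\le2|u(x)-u(y)|$. Therefore
$$\|F_w\|^2=2\langle uLu,w^2\rangle-\mathcal E(u^2,w^2)\le2\gamma\|w\|^2+2\|F_w\|\,\|G_w\|.$$
Since $\|G_w\|^2=2\mathcal E(w)$, we obtain the Caccioppoli inequality $\|F_w\|^2\le8\,\mathcal E_\gamma(w)$. So $F$ and $G$ satisfy (8). The families $\gamma^{1/2}w$ and $\gamma^{-1/2}wLu$ also satisfy (8), because $|Lu|\le\gamma\le1$.

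Write $g=w+z$ as in Lemma 3. We bound the three terms of $\langle\xi,(w+z)^2\rangle_n$ in turn.

*The term $w^2$.* By the symmetry of $W$,
$$\langle\hat Lu,w^2\rangle_n=\langle F_w,G_w\rangle_n,\qquad\langle Lu,w^2\rangle=\langle F_w,G_w\rangle .$$
By Lemma 1, these two quantities differ by $O(\varepsilon\,\mathcal E_\gamma(w))$. Lemma 1 applied to $\gamma^{-1/2}wLu$ and $\gamma^{1/2}w$ gives the same bound on $\langle Lu,w^2\rangle_n-\langle Lu,w^2\rangle$. Subtracting,
$$|\langle\xi,w^2\rangle_n|\lesssim\varepsilon\,\mathcal E_\gamma(w).$$

*The term $wz$.* We have $\hat F_w-\bar F_w=w\xi$. So the second claim of Lemma 1 gives
$$|\langle\xi,wz\rangle_n|\lesssim\varepsilon\,\mathcal E_\gamma(w)^{1/2}\|z\|_n.$$

*The term $z^2$.* We have $\xi=Ku-\hat Ku$. Applying (6) to $u$ and to $1$ gives $\|\xi\|_\infty\lesssim\varepsilon$. Hence
$$|\langle\xi,z^2\rangle_n|\lesssim\varepsilon\|z\|_n^2.$$

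Add the three bounds and use (10). ∎

**Proof of Theorem 2.** Let $u(x)=p_x(\varphi)$ and $\hat u_v=\hat p_v(\varphi)$. Then $0\le u\le1$ and $Lu=\gamma(\varphi-u)$, so Lemma 5 applies. On the sample, (1) gives $(\hat L+\gamma)(u-\hat u)=\xi$. By (1) again, followed by Lemmas 5 and 4,
$$|u(X_v)-\hat u_v|=\frac{|\hat p_v(\xi)|}\gamma=\frac{|\langle\xi,s_v^2\rangle_n|}\gamma\lesssim\frac{\varepsilon\,\hat{\mathcal E}_\gamma(s_v)}\gamma\le\varepsilon\log n .$$
Lemma 5 holds for all $g$ at once, so this bound holds for all $v$. ∎

**Proof of Corollary 2.** By reversibility, $d_i\hat p_i(j)=d_j\hat p_j(i)$. So the degree-normalized PPR value at $j$ is proportional to
$$\frac1{d_j}\sum_{i:X_i\in S}d_i\hat p_i(j)=\hat p_j(\mathbf 1_S).$$
Apply Theorem 2 to $\varphi=\mathbf 1_S$. ∎

**Proof of Theorem 3.** We may assume $\lambda_{N+1}>0$. Put $\beta=\sqrt{\gamma\log n/\lambda_{N+1}}$, and note that $\beta\ge\gamma\ge1/n$.

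Let $H_N\subset H$ be spanned by the eigenfunctions of $L$ with index at most $N$ and eigenvalue below $1/2$. Every $u\in L^2(\pi)$ lies within $(\mathcal E(u)/\lambda_{N+1})^{1/2}$ of its projection onto $H_N$. Let $\mathcal N$ be a $1/n$-net of the ball of radius $2$ in $H_N$, with $|\mathcal N|\le(5n)^N$.

*Approximating the sample vector.* Decompose $s_v=w+z$. Lemmas 3 and 4 give $\|w\|\le2$ and $\mathcal E(w)+\|z\|_n^2\lesssim\gamma\log n$. By (9), some $a\in\mathcal N$ satisfies $\|s_v-a\|_n\lesssim\beta$. Hence
$$\langle|\hat h_v-a^2|,1\rangle_n\lesssim\beta.\tag{11}$$

*Approximating the population vector.* By (A1), $h_x\le\rho^2$ and $Dh_x\le\rho$. Testing (2) against $\log(1+h_x/\gamma)$ gives
$$4\,\mathcal E\big(\sqrt{h_x+\gamma}\big)\le\alpha\log(1+\rho^2/\gamma)\lesssim\gamma\log n .$$
Also $\|\sqrt{h_x+\gamma}\|^2\le2$. So for every $x$, some $b\in\mathcal N$ satisfies
$$\int|h_x-b^2|\,d\pi\lesssim\beta.\tag{12}$$

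*A union bound.* Put $q'=CNq$ and $\varepsilon'=\sqrt{\rho q'/n}$, which is at most $c_0$ if $c$ is small. Suppose $F$ is fixed, with $D|F|\lesssim\rho$ and $\int|F|\,d\pi\lesssim1$. Apply (5) to the positive and negative parts of $DF$, and use the degree bound. With probability at least $1-e^{-q'}$,
$$\langle F,1\rangle_n=\int F\,d\pi+O(\varepsilon').\tag{13}$$
For $a,b\in\mathcal N$ let $\varsigma=\operatorname{sign}(a^2-b^2)$. By a union bound, the following are likely to hold for all $a,b\in\mathcal N$ and all $v$:

* Theorem 2, with $q'$ in place of $q$, for the function $(1+\varsigma)/2$;
* (13) for $F=b^2\varsigma$;
* (13) for $F=|h_{X_v}-b^2|$.

The required bounds on $D|F|$ follow from (7). In the last item we condition on $X_v$, whose own term contributes $O(\rho/n)$.

*Conclusion.* Given $v$, choose $a$ and $b$ as in (11) and (12), with $x=X_v$. Then
$$\langle|a^2-b^2|,1\rangle_n=\langle a^2-b^2,\varsigma\rangle_n=\hat p_v(\varsigma)-p_{X_v}(\varsigma)+O(\beta+\varepsilon')\lesssim\beta+\varepsilon'\log n .$$
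Here the atom of $p_{X_v}$ contributes at most $\alpha\le\beta$. By (12) and (13), $\langle|h_{X_v}-b^2|,1\rangle_n\lesssim\beta+\varepsilon'$. Adding these two bounds to (11) proves the theorem. ∎

**Proof of Theorem 4.** Let $\mathcal X=\{0,1,2,4\}$, $W(x,y)=\mathbf 1\{|x-y|\le1\}$ and $\delta=1/(\alpha\rho)\le1/4$. For $b\in\{\alpha,\alpha(1+t)\}$, give the four points the masses
$$\delta,\qquad\delta b,\qquad\delta,\qquad1-\delta(2+b).$$
All degrees are at least $\delta$, so (A1) and (A2) hold by Proposition 1.

The kernel has two connected components, so $\lambda_1=\lambda_2=0$. The function $\psi=(1,0,-1,0)$ is an eigenfunction of $L$ with eigenvalue $b/(1+b)<1/2$. By computing the trace, the remaining eigenvalue is $1+\frac b{1+b}-\frac b{2+b}>1$. Hence, with $\varphi=(1+\psi)/2$,
$$\lambda_3=\frac b{1+b},\qquad p_0(\varphi)=\frac12+\frac\gamma{2(\gamma+\lambda_3)} .$$
In both cases $\lambda_3+\gamma\le4\alpha$. The two values of $\lambda_3$ differ by at least $\alpha t/4$, and the two values of $p_0(\varphi)$ differ by at least $t/128$.

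The $\chi^2$ divergence of the second distribution from the first is at most $\delta\alpha t^2(1+4\delta\alpha)\le2t^2/\rho$. So the laws of the two samples have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument completes the proof. ∎

## Appendix E. Proofs for Section 4

In this appendix, constants may depend on $d,\sigma,f_{\min},f_{\max}$.

**Proof of Proposition 2.** For $x\in\mathcal X$, the set $B(x,r)\cap\mathcal X$ contains a ball of radius $r/2$. So $D\asymp r^d$, which gives (A1). For $u\in L^2(\pi)$ define
$$G(y)^2=r^{-d}\int_{\mathcal X\cap B(y,r)}(u(y)-u(y'))^2\,dy'\qquad(y\in\mathcal X),$$
and set $G=0$ off $\mathcal X$. Then $\int G^2\,dy\lesssim r^{-d}\mathcal E(u)$.

Fix $\ell\in[r,\sigma]$. Among the centers of balls of radius $\ell$ contained in $\mathcal X$, choose a maximal $\ell/2$-separated set $c_1,\dots,c_N$. The lower bound on $f$ gives $N\lesssim\ell^{-d}$. Each $y\in\mathcal X$ lies in a ball of radius $\ell$ contained in $\mathcal X$, and that ball contains some $B_k=B(c_k,\ell/2)$.

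Let $J=\lceil3\ell/r\rceil$, and let $Z,Z_1,\dots,Z_J$ be independent and uniform on $B_k$. Put $Y_0=y$ and
$$Y_j=\Big(1-\frac jJ\Big)y+\frac{j-1}JZ+\frac1JZ_j,\qquad1\le j\le J.$$
By convexity this path stays in $\mathcal X$, and its steps have length at most $r$. For $j\ge1$, $Y_j$ has density $\lesssim(jr)^{-d}$, supported in $B(y,jr)$. Given $Z,Z_1,\dots,Z_j$, the point $Y_{j+1}$ has density $\lesssim r^{-d}$. Hence
$$\mathbb E|u(Y_{j+1})-u(Y_j)|\lesssim\mathbb EG(Y_j).$$
The functional $m_k(u)=\mathbb Eu(Y_J)$ depends on $y$ only through $k$. Summing over $j$ gives
$$|u(y)-m_k(u)|\lesssim G(y)+(\psi*G)(y),\qquad\psi=\sum_{j=1}^J(jr)^{-d}\mathbf 1_{B(0,jr)}.\tag{14}$$
We have $\psi(z)\lesssim r^{-d}(1+|z|/r)^{1-d}$. Therefore $\int\psi\lesssim J$ and, because $d\ge3$, $\int\psi^2\lesssim r^{-d}$.

To prove (A2), take $\ell=\sigma$. Then $m_k(u)^2\lesssim r^{-d}\|u\|^2$. By Cauchy–Schwarz, $\sup(\psi*G)^2\lesssim r^{-d}\int G^2$. Square (14) and integrate over $B(x,r)\cap\mathcal X$ to get
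$$\int W(x,y)u(y)^2\,d\mathbb P(y)\lesssim\|u\|^2+r^{-d}\mathcal E(u)\le(\alpha^{-1}+r^{-d})\,\mathcal E_\gamma(u).$$

For the eigenvalue bound, suppose that $m_k(u)=0$ for all $k$. By (14) and Young's inequality,
$$\|u\|^2\lesssim r^dJ^2\int G^2\lesssim(\ell/r)^2\,\mathcal E(u).$$
These functions form a subspace of codimension at most $N$, so the min–max principle gives the claim. ∎

**Proof of Corollary 3.** Take $q=\log n$. For $\alpha\ge r^d$, Proposition 2 allows $\rho\lesssim r^{-d}$. Part (a) is then Theorem 1 with $\alpha=r^d$, and part (b) is Theorem 2.

For part (c), Theorem 3 and Proposition 2 give
$$\mathrm{Err}\lesssim\sqrt{\frac{\log^3n}{\ell^d\,nr^d}}+\ell\sqrt{\log n},$$
provided that $\ell\in[r,\sigma]$ and the first term is small. Take $\ell=\omega_n/\sqrt{\log n}$, with $\omega_n\to0$ slowly enough that $\ell\ge r$ and the first term tends to zero. ∎
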